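\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Memory Cost of Lag in Source Coding\\ with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory a one-pass decoder needs to come within $\eps$ of the rate-distortion function when side information reaches it with lag $\Delta\ge1$. We treat finite alphabet memoryless sources at points of finite slope, and we place no limit on the encoder or on table size. At fixed lag, $O(\log(1/\eps))$ bits suffice if the side information and the reconstruction determine the information density of some optimal test channel. Otherwise $\Theta(\eps^{-1/2})$ bits are needed, as with no side information. For growing lag, up to constant factors and an additive $O(\log(1/\eps))$, binary erasure quantization with feedforward needs $\sqrt{\Delta\log(1+1/(\eps\Delta))}$ bits, while a variant with partial feedforward needs $\min\{\Delta,\eps^{-1/2}\}$. With perfect feedforward, no source needs more than $\Delta^{2/3}\log^{1/3}(1/\eps)$.
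\end{abstract}

\section{Introduction}

A controller that acts on a compressed forecast often sees the true data some time later. Martinian and Wornell \cite{MW} modeled this as source coding with fixed lag side information. For memoryless sources the late observations save no rate, but they argued that complexity can be saved. They gave a linear complexity scheme for perfect observations with unit lag, and left noisy observations and longer lags open.

A lag creates a burden of its own, since a late report concerns an action that the controller may have forgotten. We therefore ask: \emph{how much must a decoder remember in order to profit from late information?}

The quiz in \cite{MW} shows what is at stake. Alice answers Yes/No questions from a cheat-sheet and must be right whenever the prize is major. She learns each prize only after answering. She repeats her answer after a minor prize and moves down the sheet after a major one, so she needs one bit of memory. If the prizes are announced $\Delta$ questions late, she can interleave $\Delta$ copies of this strategy using $\Delta$ bits. Now let her waste a small fraction $\eps$ of the sheet. We show that for $\eps=\Delta^{-2}$ the right amount of memory has order $\sqrt{\Delta\log\Delta}$. But if the host misreports prizes with any fixed positive probability, she needs order $\eps^{-1/2}$ bits even at unit lag, just as if he said nothing.

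In general, the answer depends on whether the decoder can compute the information density in hindsight, and on whether it needs its own old outputs to do so. When it does need them, one might expect memory linear in $\Delta$ to be necessary. We prove this for one kind of partial side information, and disprove it for perfect feedforward. There the decoder can forget most of its outputs and later \emph{decode them from the source}.

Feedforward was introduced in \cite{WM,Pr}, and the rates achievable with delayed side information are studied in \cite{VP,SP}. The closest constructions to ours are \cite{MW,Sh}. They assume perfect unit lag feedforward and prove no lower bound on complexity. We know of no earlier results that characterize decoder memory in terms of the lag or the quality of lagged side information. Our decoder model, and the device of cutting time into windows, follow Merhav and Ziv \cite{MZ}. Our codes are random trellis codes \cite{VO}, analyzed by soft covering \cite{Cuff}. Without side information, the scale $\eps\asymp(\text{memory})^{-2}$ is the one familiar from branching systems with a population cutoff \cite{BD}, and it serves here only as a baseline. The lower bounds use a change of measure like that of \cite{KV}, together with the principle that a good decoder driven by coin flips simulates the source \cite{MGL}.

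Section~\ref{sec:prob} gives the model and summarizes the results. Sections~\ref{sec:beq} and~\ref{sec:ham} apply them to the two examples of \cite{MW}. Section~\ref{sec:gen} constructs the codes, and Section~\ref{sec:end} says what remains open. The lower bounds are proved in the appendix.

\section{Problem Description}\label{sec:prob}

From now on logarithms are natural. The source and side information pairs $(X_t,W_t)$ are i.i.d.\ with law $p(x,w)$, where $p(x)>0$ for all $x$. The reconstruction is $Y_t$, and all three alphabets are finite. The distortion $d(x,y)$ takes values in $[0,\infty]$, with a finite entry in each row and column.

We fix a level $D$ at which Shannon's function $R(\cdot)$ is finite and has a supporting line of slope $-\lambda$, with $0<\lambda<\infty$, and write $R=R(D)$. This covers the interior of the range where $R(\cdot)$ is finite and strictly decreasing. It also covers $D=0$ when $d$ takes only the values $0$ and $\infty$. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $(p,d,D,\lambda)$ and never on $\eps$ or $\Delta$. We always assume that $\eps$ is below a constant of this kind.

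\paragraph{Codes.} The encoder maps $X_1^n$ to a bit string, which the decoder reads once from left to right. The decoder has $S$ states and starts in a fixed state $s_0$. At time $t$ it does the following.
\begin{enumerate}
\item It receives $w_{t-\Delta}$, or nothing if $t\le\Delta$.
\item It reads a word $b_t$, possibly empty, from a finite complete prefix code determined by $(t,s_{t-1},w_{t-\Delta})$.
\item It computes $y_t$ and $s_t$ from $(t,s_{t-1},w_{t-\Delta},b_t)$.
\end{enumerate}
Its \emph{memory} is $\ln S$, and the rate is $\frac{\ln 2}{n}\E\sum_t|b_t|$. A code is \emph{$\eps$-optimal} if its rate is at most $R+\eps$ and its mean distortion per letter is at most $D+\eps$. Let $M(\eps,\Delta)$ be the least memory of an $\eps$-optimal code of any length $n$.

\paragraph{Types.} We use the standard optimality conditions \cite[Sec.~9.4]{Ga}. There are functions $\alpha>0$ and $0<\beta\le1$ such that $r(x,y)=\alpha(x)e^{-\lambda d(x,y)}/\beta(y)$ satisfies
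\begin{equation}\label{eq:kkt}
\sum_x p(x)r(x,y)=1\quad\text{for all }y,\qquad \E\ln\alpha(X)=R+\lambda D,
\end{equation}
and every test channel achieving $R(D)$ has the form $q(y)r(x,y)$, where $q$ is its output law. Thus $\imath(x,y)=\ln r(x,y)$ is the information density of every optimal channel.

Given an optimal channel, draw $(X,W,Y)$ from $p(x,w)q(y)r(x,y)$. The \emph{type} of the channel is the first row of Table~\ref{tab} whose condition holds almost surely, for some functions $f,g,h$. The type of the instance is the smallest type of an optimal channel. Type 0 is the singular case of channel synthesis \cite{SW}. Finally, put
\[
\Phi=\Phi(\eps,\Delta)=\sqrt{\Delta\ln\Bigl(1+\frac1{\eps\Delta}\Bigr)}.
\]
This increases with $\Delta$, never exceeds $\eps^{-1/2}$, and has order $\eps^{-1/2}$ once $\eps\Delta\ge c$.

\begin{table}[ht]
\centering
\caption{Bounds on $M(\eps,\Delta)$ for all $\Delta\ge1$. Each holds up to a constant factor and an additive $O(\ln(1/\eps))$.}\label{tab}
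\medskip
\begin{tabular}{clcc}
\hline
Type & Condition & Lower bound & Upper bound\\ \hline
0 & $\imath(X,Y)=g(Y)$ & $0$ & $0$\\
1 & $\imath(X,Y)=f(W)+g(Y)$ & $\Phi$ & $\Phi$\\
2 & $\imath(X,Y)=h(W,Y)$ & $\Phi$ & $\min\{\Delta,\eps^{-1/2}\}$\\
3 & none of these & $\eps^{-1/2}$ & $\eps^{-1/2}$\\ \hline
\end{tabular}
\end{table}

Within type 2, the upper bound is tight for an instance in Section~\ref{sec:beq}. When $W=X$, we also have the upper bound $\Delta^{2/3}\ln^{1/3}(1/\eps)$.

\section{Example: Binary Source \& Erasure Distortion}\label{sec:beq}

Let $X$ be $*$ (a minor prize) with a probability strictly between 0 and 1, and a fair bit otherwise. Let $d(x,y)=0$ if $x\in\{y,*\}$ and $d(x,y)=\infty$ otherwise. Then $\imath(X,Y)=1\{X\ne *\}\ln2$.

If $W$ reveals whether $X=*$, the type is 1 and the memory has order $\Phi$. Intuitively, Alice should read the sheet at the pace at which major prizes occur. She is uncertain only about the number of major prizes among the last $\Delta$ questions, and that number fluctuates by about $\sqrt\Delta$. Taking $\eps=e^{-c\Delta}$ with $c$ small gives $M=\Omega(\Delta)$, so interleaving has the optimal order when essentially no waste is allowed.

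If instead $W$ is the prize passed through a binary symmetric channel with crossover probability in $(0,1)$, the type is 3.

Between these cases lies a game with \emph{masked prizes}. Let $V$ and $W$ be independent uniform signs. Let $Z=*$ if $V=W$, and let $Z$ be a fair bit otherwise. The source is $X=(V,W,Z)$ and the side information is $W$. The output $Y=(\hat V,\hat Z)$, with $\hat Z$ a bit, has distortion $0$ if $\hat V=V$ and $Z\in\{\hat Z,*\}$, and $\infty$ otherwise. The only optimal $q$ is uniform, and
\begin{equation}\label{eq:mask}
\imath(X,Y)=\tfrac12(3-\hat VW)\ln2 .
\end{equation}
The type is 2. Alice can still work out every prize, but only by pairing an announcement with the answer she gave $\Delta$ questions earlier. Theorem~\ref{thm:lower} shows that, up to the accuracy of Table~\ref{tab}, she can do no better than to store all those answers or to ignore the announcements.

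\section{Example: Binary Source \& Hamming Distortion}\label{sec:ham}

For a fair bit and $0<D<1/2$, the density $\imath(x,y)$ equals $\ln(2-2D)$ if $x=y$ and $\ln(2D)$ otherwise. If $W$ is $X$ with any positive probability of erasure, or $X$ seen through a noisy binary symmetric channel, the type is 3. If $W=X$, the type is 2. The decoder then wants to count its past errors, which seems to require its last $\Delta$ outputs.

Unlike in the masked game, however, the feedforward almost determines those outputs. Over a segment of length $u$, the source looks like the decoder's codeword after passing through a binary symmetric channel, and the code rate is about the capacity of that channel. The source segment therefore identifies the codeword once about $\sqrt u$ bits of its index are known.

So the decoder keeps about $\sqrt u$ bits for each of the $\Delta/u$ segments still in transit, and spends about $u$ bits buffering the segment now arriving. The total $u+\Delta/\sqrt u$ is smallest at $u\approx\Delta^{2/3}$. Theorem~\ref{thm:replay} makes this precise. For instance, at $\eps=\Delta^{-2}$ and large $\Delta$,
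\[
c\sqrt{\Delta\ln\Delta}\ \le\ M\ \le\ C\Delta^{2/3}\ln^{1/3}\Delta ,
\]
whereas storing the outputs and ignoring the feedforward each cost order $\Delta$.

\section{Finite Alphabet Sources \& Arbitrary Distortion}\label{sec:gen}

Our decoder has two parts. A tracker estimates the accumulated information density, and a random trellis consumes message bits at the pace set by that estimate.

Fix an optimal channel of smallest type. Let $L$ be the power of two in $[1/\eps,2/\eps)$, and put $n=L^3$ and $A=3\ln n$. Let $\Pi$ be the law of $n$ i.i.d.\ copies of $(X,W,Y)$, and write $G_t=\sum_{s\le t}\imath(x_s,y_s)$. Under $\Pi$ the summands are bounded and have mean $R$.

\subsection{The Tracking Subsystem}

At time $t$ a \emph{tracker} receives $y_{t-1}$ and $w_{t-\Delta}$. It then reads a hint $a_t$ from a prefix code determined by $t$ and the earlier hints, and outputs an integer $\hat G_t$ with $|\hat G_t|\le Cn$. The hints are functions of $(x_1^n,y_1^n)$. We call the tracker \emph{$(\rho,m_0)$-admissible} if it has at most $e^{m_0}$ states and the following hold on the support of $\Pi$.
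\begin{enumerate}
\item[(i)] $\hat G_t$ is a function of $(x_1^{t-1},y_1^{t-1},a_1^t)$. Thus the encoder can predict it without seeing $W$.
\item[(ii)] Given $(x_1^n,y_1^t)$, the hints $a_1^t$ take at most $n$ values.
\item[(iii)] With $\Pi$-probability at least $1-C\eps$, the hints have total length at most $C\eps n$ and $|\hat G_t-G_t|\le\rho$ for all $t$.
\end{enumerate}

\begin{lemma}\label{lem:track}
Admissible trackers exist with the following parameters:
\begin{enumerate}
\item[(a)] for type 0, $\rho=O(1)$ and $m_0=O(\ln n)$;
\item[(b)] for type at most 2, $\rho=O(\Delta)$ and $m_0=O(\Delta+\ln n)$;
\item[(c)] for every type, $\rho=O(\eps^{-1/2})$ and $m_0=O(\ln n)$;
\item[(d)] for type 1, $\rho=O(\Phi)$ and $m_0=O(\ln n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), counting the output letters gives $G_{t-1}$ exactly. For (b), storing the last $\Delta$ outputs and counting the pairs $(w_s,y_s)$ gives $G_{t-\Delta}$ exactly. Neither tracker needs hints.

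For (c), put $\phi_s=\imath(x_s,y_s)-R$ and $\delta=\infty$. For (d), we may assume $\Delta\le L$, since otherwise (c) suffices. Normalize so that $\E f(W)=0$, and put $\phi_s=f(w_s)=\imath(x_s,y_s)-g(y_s)$ and $\delta=\Delta$. In both cases the $\phi_s$ are bounded, centered and i.i.d., and we set $\phi_s=0$ for $s\le0$. Define
\[
F_t=\sum_{t-\delta<s\le t}\phi_s .
\]
At time $t+1$ the tracker can compute $G_t-F_t$ from letter counts, so the hints need only describe $F_t$. This is a discrete version of coding a Brownian path in the supremum norm; compare \cite{DS}.

Put $\delta'=\min\{\delta,L\}$ and $\rho_0^2=C_1\delta'\ln(1+L/\delta')$, with $C_1$ large. Cut time into windows of length $L$. The \emph{level} of a window is the least $k$ such that $|F_t-F_{t_0}|\le\rho_0$ throughout each of its $2^k$ equal subintervals $(t_0,t_1]$. Single steps are at most $\rho_0$, so $k\le\log_2L$.

The hints give $k$ in unary at the start of the window. After each subinterval they give the change in $\lfloor F_t/\rho_0\rfloor$, which lies in $\{-1,0,1\}$. The tracker then always knows $F_{t-1}$ to within $2\rho_0$, so its error is $O(\rho_0)$, as claimed in (c) and (d). Property (i) is clear. Property (ii) holds because only the current level depends on the future.

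It remains to bound the hint length. For $j\le\log_2L$ put $v=\min\{L2^{-j},\delta'\}$, and cover the window and its predecessor by $O(L/v)$ consecutive stretches of length $v$. Suppose that every initial partial sum of the $\phi_s$ in every stretch has magnitude at most $\rho_0/6$. Then every sum of at most $v$ consecutive terms has magnitude at most $\rho_0/2$. At level $j$, each $F_t-F_{t_0}$ is a difference of two such sums, so $k\le j$. Hoeffding's maximal inequality therefore gives
\[
\Pi(k>j)\le C(L/v)e^{-c\rho_0^2/v}\le C(L/v)^{-3}\le C8^{-j}.
\]
Here we used $\rho_0^2\ge C_1v\ln(1+L/v)$, which holds because the right side increases with $v$. A window uses $O(2^k)$ hint bits, so its hint length has bounded second moment. The levels of nonadjacent windows are independent, and Chebyshev's inequality over the $L^2$ windows gives (iii).
\end{proof}

\subsection{Encoder and Decoder}

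Given a $(\rho,m_0)$-admissible tracker, put $\hat G_0=\Lambda_0=0$ and
\[
\Lambda_t=\ln2\cdot\Bigl\lceil\bigl(\max_{0\le s\le t}\hat G_s+\rho+A\bigr)/\ln2\Bigr\rceil\qquad(t\ge1).
\]
The decoder stores the tracker's state, the running maximum, and a \emph{tag} $z_t\in\{1,\dots,Q\}$, with $z_0=1$. At time $t$ it runs the tracker, reads an \emph{index word} $e_t$ of $(\Lambda_t-\Lambda_{t-1})/\ln2$ bits, and looks up
\[
(y_t,z_t)=T(t,z_{t-1},a_t,e_t).
\]
The entries of the table $T$ are drawn independently. In each entry, $y$ has law $q$ and $z$ is uniform and independent of $y$.

Call $y_1^n$ \emph{good} for $x_1^n$ if the pair has positive probability, the event in (iii) holds, and
\[
G_n\le n(R+\eps),\qquad \sum_t d(x_t,y_t)\le n(D+\eps),\qquad G_s\le G_t+A\quad(0\le s<t\le n).
\]
A \emph{node} of depth $t$ is a sequence $(a_1,e_1,\dots,a_t,e_t)$, and its label is $(y_t,z_t)$. The node is \emph{live} if its outputs and hints agree up to time $t$ with those of some good $y_1^n$, and its index words have the corresponding lengths. At a live node of depth $t\ge1$,
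\begin{equation}\label{eq:band}
A\le\Lambda_t-G_t\le A':=2\rho+2A+1 .
\end{equation}

The encoder sends a flag bit followed by a live node of depth $n$, which we call a live leaf. If there is none, it sends the other flag followed by a letter-by-letter reconstruction of finite distortion.

\subsection{Rate-Distortion-Memory Analysis}

\begin{thrm}\label{thm:code}
A $(\rho,m_0)$-admissible tracker with $\rho\le\eps n$ yields a $C\eps$-optimal code with memory $m_0+O(\rho+\ln n)$.
\end{thrm}

\begin{proof}
Let $\pi(x_1^n)$ be the conditional $\Pi$-probability that $Y_1^n$ is good. Since $\E e^{-\imath(X,Y)}\le1$, each inequality $G_s\le G_t+A$ fails with probability at most $e^{-A}$. With (iii) and Chebyshev's inequality, this gives $\E[1-\pi]\le C\eps$.

Fix $x_1^n$, and first consider the tree in which all nodes have independent labels. Put
\[
\Omega=\sum_{\text{live leaves}}e^{G_n-\Lambda_n}.
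\]
A good $y_1^n$ fixes the hints and leaves $e^{\Lambda_n}$ choices of index words. Each choice produces $y_1^n$ with probability $\prod_tq(y_t)$. Hence $\E\Omega=\pi$.

For a node $v$ of depth $t$, let $\omega_v$ be the mean contribution to $\Omega$ of the leaves below $v$, given the labels on the path to $v$. For $t\ge1$, the same count and \eqref{eq:band} give $\omega_v\le e^{G_t-\Lambda_t}\le e^{-A}$ at live nodes, while $\omega_v=0$ at the others. Also $\sum_v\E\omega_v=\pi$ at each depth. The subtrees of distinct children are conditionally independent, so the pairs of leaves whose last common ancestor is $v$ contribute at most $\E\omega_v^2$ to $\E\Omega^2$. Thus $\E\Omega^2\le\pi^2+ne^{-A}$, and
\begin{equation}\label{eq:omega}
\Pr(\Omega\le\tfrac12)\le2\E|\Omega-1|\le2(1-\pi+1/n).
\end{equation}

By (ii) and \eqref{eq:band}, the mean number of live nodes of depth $t$ is at most
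\[
ne^{A'}\sum_{y_1^t}\prod_{s\le t}q(y_s)r(x_s,y_s)=ne^{A'} .
\]
So with probability at least $1-1/n$ there are at most $n^3e^{A'}$ live nodes of positive depth. In the tree, liveness is independent of the tags. With $Q=\lceil n^7e^{2A'}\rceil$, these nodes therefore have distinct tags except with probability $2/n$.

Now reveal the labels one depth at a time, and only for children of live nodes. Until two live nodes of equal depth share a tag, this process has the same law for the table as for the tree, because it consults distinct entries. Hence some table has a live leaf with probability $1-O(\eps)$ over the source. A live leaf has distortion at most $n(D+\eps)$ and costs at most $n(R+\eps)+A'+O(\eps n)$ nats. The fallback adds $O(\eps)$ to the rate and to the distortion. The memory is $m_0+\ln Q+O(\ln n)$.
\end{proof}

\begin{thrm}\label{thm:replay}
If $W=X$, then $M(\eps,\Delta)\le C\Delta^{2/3}\ln^{1/3}(1/\eps)+C\ln(1/\eps)$.
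\end{thrm}

\begin{proof}
It suffices to build a $C\eps$-optimal code and rescale $\eps$. The type is at most 2, so by Lemma~\ref{lem:track}(b,c) and Theorem~\ref{thm:code} we may assume $\ln n\le\Delta\le L$. Put
\[
u=\lceil\Delta^{2/3}\ln^{1/3}n\rceil,\qquad N=\lceil\Delta/u\rceil+1 .
\]
Then $\ln n\le\sqrt{\Delta\ln n}\le u\le\Delta$. Add to the definition of a good sequence the condition
\begin{equation}\label{eq:mod}
|G_t-G_s-(t-s)R|\le C_2\sqrt{(t-s)\ln n}\qquad(0\le s<t\le n).
\end{equation}
For large $C_2$ this fails with probability at most $1/n$, by Hoeffding's inequality. Write $\rho'=C_2\sqrt{u\ln n}$.

\emph{An ideal decoder.} Let segment $k$ be $((k-1)u,ku]$, and put $t_k=\max\{0,(k-N)u\}$. Suppose that the decoder is handed $G_{t_k}$ at the start of segment $k$. It uses no hints, and throughout the segment it sets
\[
\hat G_t=\lfloor G_{t_k}+(ku-t_k)R\rfloor .
\]
By \eqref{eq:mod}, the error on good sequences is $\rho=O(u)$, so \eqref{eq:band} and \eqref{eq:omega} apply. All the index bits of a segment are read at its first step. On a live path there are $O(u)$ of them in segment 1. By \eqref{eq:mod} again, there are at most $(uR+\rho'+2)/\ln2$ in each later segment.

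\emph{The real decoder.} Put $\ell=\max\{0,\lfloor(uR-\rho'-A)/\ln2\rfloor\}$. After reading the index word of a segment, the decoder discards its last $\ell$ bits, or the whole word if it is shorter. It puts the rest in a queue, together with the length of the word. Each entry after the first takes $O(\rho'+\ln n)$ bits. The decoder also buffers the last $2u$ source letters it has received.

At the start of segment $k>N$, the buffer contains all of segment $k-N$, and the decoder replays that segment. It knows the tag at which the segment began, either as $z_0$ or from the previous replay. It tries each completion of the stored index word, runs the table for $u$ steps, and accepts the first completion whose outputs satisfy
\[
\sum_{s\text{ in the segment}}\imath(x_s,y_s)\ge uR-\rho' .
\]
It then updates the replay tag and its counts of the pairs $(x_s,y_s)$, from which it computes $G_{t_k}$. On a live path the true completion passes the test, by \eqref{eq:mod}. If no false completion ever passes, then by induction the real decoder agrees with the ideal one.

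\emph{False completions.} In the tree, the outputs of a false completion are i.i.d.\ with law $q$, independently of all labels on the true path. Since $\sum_yq(y)r(x,y)=1$, Markov's inequality shows that they pass with probability at most $e^{-uR+\rho'}$. There are at most $2^\ell-1$ false completions, so a given replay fails with probability at most $e^{-A}$. Hence the leaves with a failed replay contribute at most $ne^{-A}$ to $\E\Omega$. By \eqref{eq:omega} and Markov's inequality, a live leaf with no failed replay exists with probability $1-O(\eps)$.

To pass from the tree to the table, we also reveal every branch that leaves a live node at the start of a segment, down to the end of that segment. The revealed set depends only on the output labels, and it has size $e^{O(u)}$ with probability at least $1-1/n$. So $\ln Q=O(u)$ suffices to make the revealed tags distinct except with probability $2/n$, and the proof ends as for Theorem~\ref{thm:code}. The memory is
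\[
O\bigl(u+N(\rho'+\ln n)\bigr)=O\bigl(u+\Delta\sqrt{(\ln n)/u}\bigr)=O(u).\qedhere
\]
\end{proof}

The lower bounds are proved in the appendix.

\begin{thrm}\label{thm:lower}
The following hold for all $\Delta\ge1$, even if the encoder also sees $W_1^n$.
\begin{enumerate}
\item[(a)] For type at least 1, $M\ge c\,\Phi-C\ln(1/\eps)$.
\item[(b)] For type 3, $M\ge c\,\eps^{-1/2}$.
\item[(c)] For masked prizes, $M\ge c\min\{\Delta,\eps^{-1/2}\}-C\ln(1/\eps)$.
\end{enumerate}
\end{thrm}

Combining Lemma~\ref{lem:track} with Theorems~\ref{thm:code} and~\ref{thm:lower}, and rescaling $\eps$, gives the classification.

\begin{corol}
The bounds in Table~\ref{tab} hold. In particular, at any fixed lag, $M=O(\ln(1/\eps))$ if $\imath(X,Y)$ is a function of $(W,Y)$ for some optimal test channel, and $M=\Theta(\eps^{-1/2})$ otherwise.
\end{corol}

\section{Concluding Remarks}\label{sec:end}

Martinian and Wornell argued that late side information lowers complexity. For decoder memory this can be proved. Outside the singular case, perfect feedforward at a fixed lag reduces the number of states from $\exp\Theta(\eps^{-1/2})$ to a polynomial in $1/\eps$. The saving is fragile, however. If $p(x,w)>0$ for all pairs, then $\imath=h(W,Y)$ forces $\imath=g(Y)$, so the type is the same as with no side information.

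Two gaps remain. For type 2 instances with perfect feedforward, including the Hamming example, we have not determined the exponent of $\Delta$. Our bounds place it between $1/2$ and $2/3$. We also do not claim that the additive $\ln(1/\eps)$ is needed, and in the unit lag quiz it is not. Finally, our tables and searches may be exponential in the memory, so efficient constructions at large lag would be valuable.

\appendix
\section{Lower Bounds on Memory}

Take an $\eps$-optimal code with memory $m$ whose encoder may see $W_1^n$, and let $L$ now be any positive integer. By repeating the code, we may assume that $L$ divides $n$. Add i.i.d.\ letters $W_t$ for $t\le0$, which the decoder ignores.

Cut time into windows of length $L$. For window $j$, let $U_j$ be its pairs $(X_t,W_t)$ and let $B_j$ be its words. Let $\theta_j$ consist of $j$, the state on entering the window, and the $\Delta$ letters $W_t$ that precede the window. Let $\mu$ be the law of $(\theta,B,U)=(\theta_J,B_J,U_J)$ for a uniform window $J$. On the triples that the decoder can parse, define
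\[
\nu(\theta,b,u)=\mu(\theta)\prod_t2^{-|b_t|}p(x_t,w_t)r(x_t,y_t),\qquad
\xi=\sum_t\bigl(\imath(x_t,y_t)-|b_t|\ln2\bigr),
\]
where $t$ runs over the window. Under $\nu$ the decoder reads fair coins, and each source pair is drawn from $p(x,w)r(x,y_t)$ after $y_t$ is produced. By \eqref{eq:kkt} and $\Delta\ge1$, this is a probability law.

\begin{lemma}\label{lem:win}
We have $\KL(\mu\|\nu)\le-\E_\mu\xi\le(1+\lambda)L\eps$, and
\begin{equation}\label{eq:tail}
\nu\Bigl(\xi\ge m+\ln\frac1{L\eps}\Bigr)\le CL\eps .
\end{equation}
Moreover, for each $\eta>0$ there is $\delta_0>0$ such that $L\eps\le\delta_0$ implies
\begin{equation}\label{eq:conc}
\|\mu-\nu\|_{\rm TV}\le\eta,\qquad \nu\bigl(|\xi|>(2m+3)/\eta\bigr)\le2\eta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\imath\ge\ln\alpha-\lambda d$, the bound on $-\E_\mu\xi$ follows from \eqref{eq:kkt} and $\eps$-optimality. Direct calculation gives
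\[
\KL(\mu\|\nu)=H(U)-H(B,U|\theta)-\E_\mu\xi .
\]
Each $\theta_j$ is determined by the earlier windows and the added letters. The chain rule therefore gives $\sum_jH(B_j,U_j|\theta_j)\ge H(X_1^n,W_1^n)$. That is, $H(B,U|\theta)\ge H(U)$, which proves the first claim.

Next fix $j$ and the preceding letters, which are independent of $U_j$. Bound $e^\xi$ by its sum over all entering states and all parsable words. For each state this sum has mean 1 over $U_j$, so $\E_\mu e^\xi\le e^m$. Thus the event in \eqref{eq:tail} has $\mu$-probability at most $L\eps$. Every event $\mathcal E$ satisfies $(\sqrt{\nu(\mathcal E)}-\sqrt{\mu(\mathcal E)})^2\le\KL(\mu\|\nu)$, and \eqref{eq:tail} follows.

Finally, $\max\{\xi,0\}\le m+e^{\xi-m}$, so $\E_\mu|\xi|\le2m+2+(1+\lambda)L\eps$. The inequalities of Pinsker and Markov give \eqref{eq:conc}.
\end{proof}

Thus, even when driven by coins, the decoder must read the right number of bits to within $O(m)$. We show that a small memory makes this impossible.

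\begin{proof}[Proof of Theorem~\ref{thm:lower}(a,b)]
We choose a small $\eta$ and then a small $\delta_0$. For (a), take $L=\min\{\Delta,\lfloor\delta_0/\eps\rfloor\}$ and let $\mathcal F$ be generated by $(\theta,B)$. For (b), take $L=\lfloor\delta_0/\eps\rfloor$ and let $\mathcal F$ also contain the letters $W_t$ of the window. In both cases $\mathcal F$ determines the outputs, and under $\nu$ the $X_t$ are independent given $\mathcal F$. Hence
\[
\xi=\E_\nu[\xi|\mathcal F]+\sum_t\zeta_t ,
\]
where the $\zeta_t$ are bounded, and are centered and independent given $\mathcal F$. Let $v$ be their total conditional variance.

\emph{The variance is linear in $L$.} Draw $(X,W)$ from $p(x,w)r(x,y)$. Put $\sigma^2(y)=\Var\imath(X,y)$ in case (a), and $\sigma^2(y)=\E\Var(\imath(X,y)|W)$ in case (b). Then $\E_\nu v=\E_\nu\sum_t\sigma^2(Y_t)$. By the assumption on the type, $\sum_yq(y)\sigma^2(y)>0$ for every optimal $q$. By compactness it is at least some $4v_0>0$.

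Let $\bar P$ be the time-averaged law of $(X_t,Y_t)$ under the code. Lemma~\ref{lem:win} with windows of length one, followed by data processing, gives
\[
I(\bar P)-\E_{\bar P}\imath\ \le\ \text{rate}-\E_{\bar P}\imath .
\]
So $\bar P$ has mutual information at most $R+\eps$ and distortion at most $D+\eps$. Every limit of such laws as $\eps\to0$ is optimal. Hence $\E_{\bar P}\sigma^2(Y)\ge3v_0$ for small $\eps$, uniformly over codes and lags. By \eqref{eq:conc}, $\E_\nu v\ge2v_0L$ when $\eta$ is small. Since $v\le CL$, we get $\nu(v\ge v_0L)\ge4\eta$ when $\eta$ is small.

By Chebyshev's inequality, $|\sum_t\zeta_t|\le C\sqrt L$ except with probability $\eta$. With \eqref{eq:conc}, this shows that the $\mathcal F$-measurable event
\[
v\ge v_0L,\qquad \E_\nu[\xi|\mathcal F]\ge-C(m+\sqrt L)
\]
has $\nu$-probability at least $\eta$.

\emph{A large deviation.} Put $k=\lfloor\frac15\ln\frac1{L\eps}\rfloor$, and suppose first that $k\le c_1L$ for a small constant $c_1$. On the event above, split the $\zeta_t$ greedily into $k$ groups, each of variance at least $v/2k$. By the Berry--Esseen theorem, each group sum exceeds its standard deviation with probability at least $1/10$. Hence
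\[
\nu\Bigl(\xi\ge\sqrt{kv_0L/2}-C(m+\sqrt L)\Bigr)\ge\eta10^{-k}\ge\eta\sqrt{L\eps}.
\]
For small $\delta_0$ this exceeds the bound in \eqref{eq:tail}, so the threshold here is less than $m+\ln\frac1{L\eps}$. A small $\delta_0$ also makes $k$ large enough to absorb the term $C\sqrt L$. Therefore
\[
m\ge c\sqrt{L\ln\frac1{L\eps}}-C\ln\frac1\eps .
\]
If $k>c_1L$, this inequality is trivial for large $C$. The square root is at least $c\,\Phi$ in case (a) and at least $c\,\eps^{-1/2}$ in case (b).
\end{proof}

Part (c) uses a rectangle argument, in the spirit of lower bounds for the gap Hamming problem \cite{CR}. We need Marton's inequality \cite{Ma}: a random vector in $\{\pm1\}^\Delta$ with entropy $\Delta\ln2-\kappa$ can be coupled with a uniform vector at mean Hamming distance at most $\sqrt{\Delta\kappa/2}$. We call $\kappa$ the \emph{deficiency} of the vector.

Let $\chi_i$ be the eigenvalues of the vector's covariance matrix. Comparing standard deviations with those of the coupled uniform vector along each eigenvector gives $\sum_i(\sqrt{\chi_i}-1)^2\le4\sqrt{\Delta\kappa/2}$. So at most $12\sqrt{\Delta\kappa}$ eigenvalues are below $1/4$, and the covariance dominates $P/4$ for an orthogonal projection $P$ of at most that corank. Any two orthogonal projections satisfy $\tr PP'\ge\tr P+\tr P'-\Delta$. Hence vectors $\mathbf V,\mathbf W$ with deficiencies $\kappa,\kappa'$ satisfy
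\begin{equation}\label{eq:trace}
\tr(\Cov\mathbf V\,\Cov\mathbf W)\ge\tfrac1{16}\bigl(\Delta-12\sqrt{\Delta\kappa}-12\sqrt{\Delta\kappa'}\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We choose a small $\eta$, then $\delta_0\le1$ as in Lemma~\ref{lem:win}, and then a small $\gamma$. If $\eps\Delta>\delta_0$, part (a) suffices. Otherwise put $N=\min\{\Delta,\lfloor\delta_0/(\eps\Delta)\rfloor\}$ and $L=N\Delta$. Then
\[
c\min\{\Delta,\eps^{-1/2}\}\le\sqrt L\le\Delta .
\]
We suppose that $m+\ln(1/\eps)\le\gamma\sqrt L$ and derive a contradiction, working under $\nu$.

Under $\nu$ we have $V_t=\hat V_t$, and $W_t$ is uniform given the past and $Y_t$. Thus $\Psi=\sum_tV_tW_t$ is a sum of $L$ independent uniform signs. Split the window into $N$ rounds of length $\Delta$. Let $\mathbf V_k,\mathbf W_k,\mathbf B_k$ be the signs and words of round $k$, and let $\mathbf W_0$ be the letters preceding the window. Let $\tau$ record $J$, the $N+1$ states at the round boundaries, and the number of bits read in each round, capped at $3L$. Then
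\[
H(\tau|J)\le(N+1)m+N\ln(3L+1)\le3\gamma L .
\]

In round $k$ the decoder sees only $\Gamma_k=(\mathbf W_{k-1},\mathbf B_k)$. Put $\Gamma_{N+1}=\mathbf W_N$. Since $\sum_xp(x,w)r(x,y)=1/2$, the probability mass at a fixed $\tau$ factors over the $\Gamma_k$. They are therefore independent given $\tau$.

Given $\tau$, the vector $\mathbf V_k$ is a function of $\Gamma_k$, and $\mathbf W_k$ is part of $\Gamma_{k+1}$. Center these vectors in $\Psi=\sum_k\langle\mathbf V_k,\mathbf W_k\rangle$. The resulting bilinear terms are orthogonal to one another and to the linear terms, so
\[
\Var(\Psi|\tau)\ge\sum_k\tr\bigl(\Cov(\mathbf V_k|\tau)\Cov(\mathbf W_k|\tau)\bigr).
\]

Given $J$, the $W_t$ of the window are uniform under $\nu$, and the $V_t$ are uniform under $\mu$. By \eqref{eq:conc} and Fano's inequality, the $V_t$ have joint entropy at least $(1-\eta)L\ln2-\ln2$ under $\nu$, given $J$. So the deficiencies of all the $\mathbf V_k$ and $\mathbf W_k$ given $\tau$ have total mean at most $C(\gamma+\eta)L$, with $C$ absolute. By \eqref{eq:trace} and Jensen's inequality, $\E\Var(\Psi|\tau)\ge L/32$ for small $\gamma$ and $\eta$.

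Let $\Psi'$ be a conditionally independent copy of $\Psi$ given $\tau$. Then $\E(\Psi-\Psi')^2\ge L/16$ and $\E(\Psi-\Psi')^4\le48L^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Pr\bigl(|\Psi-\Psi'|\ge\sqrt{L/32}\bigr)\ge2^{-16}.
\end{equation}

On the other hand, \eqref{eq:mask} gives $\Psi=3L-2\sum_t|b_t|-2\xi/\ln2$. By \eqref{eq:conc}, $|\xi|\le3\gamma\sqrt L/\eta$ except with probability $2\eta$. When this holds, fewer than $3L$ bits are read, so the capped counts in $\tau$ add up to $\sum_t|b_t|$. Thus $\Psi$ is within $9\gamma\sqrt L/\eta$ of a fixed function of $\tau$, except with probability $2\eta$. It follows that
\[
\Pr\bigl(|\Psi-\Psi'|>18\gamma\sqrt L/\eta\bigr)\le4\eta .
\]
For $\eta<2^{-18}$ and small $\gamma$, this contradicts \eqref{eq:pz}.
\end{proof}

\end{document}
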